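# Distribution-Free Value-at-Risk Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail requirements are usually written as quantiles, yet regression-based risk-averse contextual bandits exclude Value-at-Risk (VaR) because no strongly convex loss elicits it. We determine what is achievable when contexts are adversarial, the conditional VaR is realizable, and nothing else is assumed about the loss distributions. Regret is the probability, in excess of the nominal level $\alpha$, that the loss exceeds the best VaR available in the current context. With $K$ actions and $N\ge 2^{10}KT$ models, the minimax regret over $T\ge K$ rounds is, up to universal constants,
$$\min\Big\{T,\ (\alpha K\log N)^{1/3}T^{2/3}+\sqrt{KT\log N}\Big\}.$$
A reduction to online log-loss regression attains this rate. Given a default action and a small tolerance, every nontrivial function class has regret exponent $1/2$, $2/3$ or $1$, and we characterize which. For linear classes, efficient learning is as hard as learning DNF formulas.

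## 1 Introduction

A service that promises each customer a 99th-percentile latency is managing conditional Value-at-Risk. So is a bank that reports a daily loss limit. In both cases performance is audited by counting how often the stated limit is breached. The losses may be discrete, multimodal or heavy-tailed, and their shape may change from one context to the next.

Farsang, Mineiro and Zhang (2022) gave the first online regret guarantee for risk-averse contextual bandits. Their key assumption is that only the *risk* of each action is modelled, while an adversary chooses the rest of the distribution. They obtain $\sqrt T$ regret for expectiles, and they set VaR aside as incompatible with their framework because its elicitation loss lacks strong convexity. This leaves open whether the obstacle lies in the method or in the risk measure.

We resolve this question in their model. VaR can be learned by reduction to regression, with no curvature or density assumption. However, the regression must be on breach indicators, and the optimal rate is $T^{2/3}$.

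Our contributions are as follows.

- We give a reduction to online log-loss regression for finite and infinite action sets (Section 3). In each round it selects an action and quotes a loss limit.
- We prove matching lower bounds (Section 4.1). They determine, up to universal constants, the minimax regret and the trade-off between quoting too high and being breached too often.
- We show that $\sqrt T$ is achievable under a weaker criterion, which bounds the usual difference of risks when densities are bounded below (Section 3.3).
- We classify function classes by their regret exponent (Section 4.2), and show that linear classes are computationally hard (Section 4.3).

## 2 Problem Setting

**Contextual Bandits.** The learner knows a class $\mathcal F$ of functions $\mathcal X\times\mathcal A\to[0,1]$, and $|\mathcal A|=K$ except in Section 3.2. In round $t$ the adversary, knowing the history, chooses a context $x_t$ and a loss distribution $P_{t,a}$ on $[0,1]$ for each action. The learner sees $x_t$, plays $a_t$, and observes $l_t\sim P_{t,a_t}$. We assume measurability throughout.

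**Value-at-Risk.** Fix $\alpha\in(0,1/2]$, and put
$$\mathsf{VaR}_\alpha(P)=\min\{v\in[0,1]:P(l>v)\le\alpha\},\qquad S_{t,a}(v)=P_{t,a}(l>v).$$
Realizability means that some $f^*\in\mathcal F$, fixed in advance, satisfies $f^*(x_t,a)=\mathsf{VaR}_\alpha(P_{t,a})$ for all $t$ and $a$. Equivalently,
$$S_{t,a}(v)\le\alpha\iff f^*(x_t,a)\le v.\tag{1}$$
The best available risk is $m_t=\min_af^*(x_t,a)$.

**Contextual Bandit Regret.** The sum of risk differences $\sum_t(f^*(x_t,a_t)-m_t)$ cannot be controlled without further assumptions. Indeed, $\mathrm{Bernoulli}(\alpha)$ and $\mathrm{Bernoulli}(\alpha+\xi)$ have VaR $0$ and $1$, and become indistinguishable as $\xi\to0$. Work on quantile bandits therefore measures suboptimality on the probability scale (Szörényi et al., 2015; David and Shimkin, 2016). Following it, we define
$$\mathrm{Reg}_\eta=\mathbb E\sum_{t=1}^T\big(S_{t,a_t}(m_t+\eta)-\alpha\big)_+,\qquad \mathrm{Reg}=\mathrm{Reg}_0.$$
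The tolerance $\eta\ge0$ is needed only for infinite classes.

The $t$-th term of $\mathrm{Reg}$ vanishes exactly when $a_t$ is optimal. In general it is the least $\epsilon\ge0$ with $\mathsf{VaR}_{\alpha+\epsilon}(P_{t,a_t})\le m_t$. Terms cannot cancel, so the guarantee applies to any set of $n$ rounds selected before their losses are seen, such as those of one customer. On such a set, the *optimal* limit $m_t$ is breached at most $\alpha n+\mathrm{Reg}$ times in expectation. Since $\mathrm{Reg}$ is invariant under continuous increasing changes of the loss scale, unbounded losses are covered too.

**Quotes.** Our learners also announce a limit $v_t\in[0,1]$ before seeing $l_t$. A quote can be higher than necessary, or it can be breached too often. We measure these two errors by
$$\mathrm{Miss}=\mathbb E\sum_t\mathbf 1\{v_t>m_t\},\qquad \mathrm{Exc}=\mathbb E\sum_t\big(S_{t,a_t}(v_t)-\alpha\big)_+.$$
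Because $S_{t,a}$ is nonincreasing,
$$\mathrm{Reg}\le\mathrm{Miss}+\mathrm{Exc}.\tag{2}$$

**Regression Oracle.** For $\lambda\in(0,1/4]$ write $\beta=\alpha+\lambda$. Associate with each $f\in\mathcal F$ the breach predictor
$$\phi_f(x,a,v)=\alpha+\lambda\,\mathbf 1\{f(x,a)>v\}.$$
In general $\phi_{f^*}$ is not the true breach probability. It records only which side of (1) holds.

The oracle maintains a predictor $\hat\phi_t$ with values in $[\alpha,\beta]$, and is updated with examples $((x,a,v),y)$, where $y\in\{0,1\}$. We assume that, for every $\lambda$ and every sequence of at most $T$ examples, its cumulative log loss exceeds that of each $\phi_f$ by at most a known $R>0$. For a finite class, the Bayes mixture gives $R=\log|\mathcal F|$.

**Threshold Grid.** For each context, let $u_1<\dots<u_n$ be known points of $[0,1]$ that include all values $f(x,a)$. Such a grid exists for finite classes and for finite-precision predictors. Section 4.2 removes this assumption.

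## 3 Algorithms

Put $p_t(a,v)=(\beta-\hat\phi_t(x_t,a,v))/\lambda\in[0,1]$. This is the oracle's confidence that action $a$ has risk at most $v$. At the ends of the grid we instead set $p_t(a,u_n)=1$ and $p_t(a,u_0)=0$, where $u_0=-\infty$. Examples at these two thresholds are discarded.

> **Algorithm 1.** Parameters: $\kappa\in(0,1/2]$, $\lambda\in(0,1/4]$, and a distribution $\mu$ on $\mathcal A$. For $t=1,\dots,T$:
>
> 1. Receive $x_t$.
> 2. For each action $a$, use bisection to find adjacent grid points $v_t^-(a)<v_t(a)$ with $p_t(a,v_t^-(a))<\kappa\le p_t(a,v_t(a))$.
> 3. Play $a_t\in\arg\min_av_t(a)$, quote $v_t=v_t(a_t)$, and observe $l_t$.
> 4. Toss a fair coin.
>    - On heads, with probability $\kappa/p_t(a_t,v_t)$, give the oracle the *real* example $((x_t,a_t,v_t),\mathbf 1\{l_t>v_t\})$.
>    - On tails, draw $b\sim\mu$ and $y\sim\mathrm{Bernoulli}(\alpha)$, and give it the *synthetic* example $((x_t,b,v_t^-(b)),y)$.

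Bisection does not require $p_t(a,\cdot)$ to be monotone. A round uses $O(K\log n)$ predictions and at most one update.

Real examples push up quotes that are breached too often. Synthetic examples push quotes down, by asserting that the next lower threshold would have been adequate. A false assertion costs $\phi_{f^*}$ little relative to the oracle, since the oracle already considered it unlikely. A true one exposes an error of the oracle.

### 3.1 Finite Action Set

**Theorem 3.1.** *Let $\delta\in(0,1]$. Run Algorithm 1 with uniform $\mu$ and*
$$\kappa=\frac{\delta}{128K},\qquad r=\frac R{\kappa T},\qquad\lambda=\sqrt{\alpha r}+r.$$
*If $\lambda>1/4$, play arbitrarily and quote $0$ instead. Then*
$$\mathrm{Miss}\le\delta T,\qquad\mathrm{Exc}\le46\sqrt{\frac{\alpha KTR}{\delta}}+512\,\frac{KR}\delta.$$

**Proof.** See Appendix A.1.

For any fixed $\delta$, the quotes are thus at least as good as the optimal conditional VaR in a $1-\delta$ fraction of rounds, with only $O(\sqrt{T})$ excess breaches. To balance the two errors, define
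$$\psi(s)=\min\{1,\ (\alpha s)^{1/3}+s^{1/2}\}.$$

**Corollary 3.2.** *With $\delta=\psi(KR/T)$, we have $\mathrm{Reg}=O(T\psi(KR/T))$.*

**Proof.** Put $s=KR/T$. The claim is trivial if $\delta=1$. Otherwise $\sqrt{\alpha s/\delta}\le(\alpha s)^{1/3}$ and $s/\delta\le s^{1/2}$, and (2) applies. ∎

**Remark 3.1.** The proof uses only (1) and the monotonicity of $S_{t,a}$. It therefore covers every risk measure of the form $\min\{v:\mathbb EZ(l,v)\le\alpha\}$, where $Z\in[0,1]$ is nonincreasing in $v$. One sets $S_{t,a}(v)=\mathbb EZ(l,v)$ and draws the real label from $\mathrm{Bernoulli}(Z(l_t,v_t))$.

### 3.2 Infinite Action Set

Let $\mu$ be a reference distribution and let $h\in(0,1]$. In the spirit of smoothed regret (Zhu and Mineiro, 2022), replace the benchmark by
$$m_t=\min\{v:\mu\{a:f^*(x_t,a)\le v\}\ge h\}.$$
In step 3, minimize over $\lceil(2/h)\log(2/\delta)\rceil$ independent draws from $\mu$. Step 2 is then needed only for sampled actions.

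**Theorem 3.3.** *With $\kappa=\delta h/512$, this variant satisfies Theorem 3.1 and Corollary 3.2 with $4/h$ in place of $K$.*

**Proof.** See Appendix A.2.

### 3.3 Soft Misses

One may instead charge a high quote only by the margin with which an optimal action would have beaten it. Let $a_t^*$ be the first minimizer of $f^*(x_t,\cdot)$, and put
$$\mathrm{Soft}=\mathbb E\sum_t\big(\alpha-P_{t,a_t^*}(l\ge v_t)\big)_+.$$
This relaxes the benchmark's level as well as the learner's, as in Howard and Ramdas (2022).

**Theorem 3.4.** *If $|\mathcal F|=N\ge2$, there is an algorithm with*
$$\mathrm{Exc}+\mathrm{Soft}\le47\sqrt{\alpha KT\log N}+24\log N.$$

**Proof.** See Appendix A.3.

**Remark 3.2.** Suppose that $|S_{t,a}(v)-\alpha|\ge c\,|v-f^*(x_t,a)|$ on $[0,1]$, as holds when densities are at least $c$. Splitting $f^*(x_t,a_t)-m_t$ at $v_t$ gives
$$\mathbb E\sum_t\big(f^*(x_t,a_t)-m_t\big)\le\frac{\mathrm{Exc}+\mathrm{Soft}}c.$$
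This is a $\sqrt T$ bound on the regret of Farsang et al. for VaR. The algorithm need not know $c$.

## 4 Lower Bounds

### 4.1 Finite Classes

**Theorem 4.1.** *There is a universal $c>0$ such that, for all $K,N\ge2$, some class of $N$ functions has the following properties.*

*(i) Let $0<\delta\le1/16$ and $N\ge(K/\delta)^2$. If a learner always guarantees $\mathrm{Miss}\le\delta T$, then against some realizable adversary*
$$\mathrm{Exc}\ge c\min\Big\{T,\ \sqrt{\frac{\alpha KT\log N}\delta}+\frac{K\log N}\delta\Big\}.$$

*(ii) Let $T\ge K$, $N\ge2^{10}KT$ and $0\le\eta<1/2$. For every learner, some realizable adversary forces $\mathrm{Reg}_\eta\ge c\,T\psi(K\log N/T)$.*

**Proof.** See Appendix B.1.

In these ranges, Theorem 3.1 and Corollary 3.2 are optimal in every parameter, with no logarithmic gap. Part (i) also shows that $\mathrm{Soft}$ cannot be replaced by $\mathrm{Miss}$ in Theorem 3.4. For large $N$ and $T$, that bound on $\mathrm{Exc}$ forces a constant fraction of misses.

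In the hard instance, $f^*(x,a)$ determines the entire loss distribution. Hence modelling whole distributions would not improve the minimax rate.

### 4.2 Arbitrary Classes

Let $\mathcal G\subseteq[0,1]^{\mathcal Z}$ contain at least two functions. A context is now a menu of $K\ge2$ items. Each item is either a point $z\in\mathcal Z$, with risk $g^*(z)$ for an unknown $g^*\in\mathcal G$, or a default action of known risk. We regard defaults as extra points on which all functions agree.

Two dimensions govern this problem.

- The *sequential fat-shattering dimension* $\mathrm{fat}_\epsilon(\mathcal G)$ is the largest depth of a complete binary tree, with nodes labelled $(z,s)$, in which every path is realized by some $g\in\mathcal G$. To realize a path means that $g(z)\le s$ at its left turns and $g(z)\ge s+\epsilon$ at its right turns.
- The *ladder dimension* $\mathrm{lad}_\epsilon(\mathcal G)$ is the largest $n$ for which there are $z_1,\dots,z_n$ and $g_1,\dots,g_{n+1}$ with $g_j(z_i)\ge g_i(z_i)+\epsilon$ whenever $j>i$.

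Following the rightmost path of a tree shows that $\mathrm{fat}_\epsilon\le\mathrm{lad}_\epsilon$.

**Theorem 4.2.** *Fix $\mathcal G$, $K$ and $\alpha$. For every sufficiently small fixed $\eta>0$, the minimax value of $\mathrm{Reg}_\eta$ as $T\to\infty$ is*

*(a) $\tilde\Theta(T^{1/2})$, if $\mathrm{lad}_\epsilon<\infty$ for all $\epsilon>0$;*

*(b) $\tilde\Theta(T^{2/3})$, if $\mathrm{fat}_\epsilon<\infty$ for all $\epsilon>0$ but $\mathrm{lad}_\epsilon=\infty$ for some $\epsilon>0$;*

*(c) $\Theta(T)$, if $\mathrm{fat}_\epsilon=\infty$ for some $\epsilon>0$.*

*Here $\tilde\Theta$ hides powers of $\log T$.*

**Proof.** See Appendix C.

**Remark 4.1.** Consider the *linear class* $g_\theta(z)=(1+\langle\theta,z\rangle)/2$, with $\theta$ and $z$ in the unit ball of $\mathbb R^d$. Applying Lemma C.2 to a net of parameters gives the bound of Corollary 3.2 for $\mathrm{Reg}_\eta$, with $R=O(d\log(2/\eta))$.

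On the other hand, there are $e^{\Omega(d)}$ unit vectors $z_i$ with pairwise inner products at most $1/2$. With $\theta_i=-z_i$, they form a ladder at scale $1/4$. By Lemma C.4, for $\eta<1/8$ the regret is $\Omega(\sqrt\alpha\,T^{2/3})$ once $d$ exceeds a constant multiple of $\log T$. So although the class falls under (a) for fixed $d$, no bound of the form $\mathrm{poly}(d)\sqrt T$ is possible.

### 4.3 Computation

**Theorem 4.3.** *Fix a rational $\alpha$ and a constant $c>0$, and let $K=2$. Suppose a learner for the linear class runs in time $\mathrm{poly}(d,1/\eta,T)$ and guarantees $\mathrm{Reg}_\eta\le\mathrm{poly}(d,1/\eta)\,T^{1-c}$. Then DNF formulas are PAC learnable in polynomial time.*

**Proof.** See Appendix B.3.

Daniely and Shalev-Shwartz (2016) rule out this conclusion, assuming that refuting random $k$-SAT formulas with $n^{f(k)}$ clauses is hard for some $f(k)\to\infty$. Linear quantile regression is a convex problem. Under their assumption, therefore, no efficient reduction to ordinary quantile regression can replace the oracle in Algorithm 1.

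## 5 Related Work

Farsang et al. (2022) build on the regression reductions of Foster and Rakhlin (2020) and Zhu and Mineiro (2022). Other contextual results concern linear models with convex elicitation losses (Saux and Maillard, 2023), nonparametric models with regular functionals (Kock et al., 2024), and sparse high-dimensional quantile models (GRAB, 2026). As Section 2 explains, any bound on differences of VaR must restrict the loss distributions. Guarantees on the probability scale are known without contexts (Szörényi et al., 2015; David and Shimkin, 2016; Howard and Ramdas, 2022). Kiyani et al. (2025) pair actions with quoted limits, but require validity only on average over contexts.

Appel and Kosoy (2025) and Chen and Rakhlin (2025) develop general decision-estimation coefficients for models that specify sets of distributions, as quantile realizability does. The former also let models bet against one another, an idea we use for Theorem 3.4. We are not aware of earlier minimax rates for the problem studied here.

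Several other ingredients are borrowed. Two-valued likelihoods for threshold search go back to Horstein (1963), and acting on a posterior quantile to Kaufmann et al. (2012). Optimism has been induced by bonuses (Zhang, 2022) and by pseudo-labels (Pacchiano et al., 2021). Our hard instances are noisy relatives of apple tasting (Helmbold et al., 2000), whose realizable rates are $1$, $\sqrt T$ and $T$ (Raman et al., 2024). The ladder dimension is a scale-sensitive version of their width-one trees, and a one-sided relative of the eluder dimension (Russo and Van Roy, 2013). Lemma C.1 is the expert construction of Ben-David et al. (2009) and Rakhlin et al. (2015), and Lemma C.2 uses the specialists of Freund et al. (1997). Theorem 4.3 adapts the link between one-sided learning and DNF found by Kalai et al. (2012).

## 6 Conclusions and Future Work

Strong convexity of the elicitation loss is not needed to reduce risk-averse contextual bandits to regression. Realizability of a single quantile suffices, and the resulting algorithm is minimax optimal. Our lower bounds nevertheless give a precise reason to prefer expectiles where the application allows it. Competing with the exact VaR costs $T^{2/3}$, and is computationally hard even for linear models.

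Our guarantees hold in expectation, and the algorithm of Theorem 3.4 enumerates the class. High-probability bounds and an efficient algorithm for soft misses remain open. It would also be useful to test Algorithm 1 with a smooth approximation of $\phi_f$ trained by gradient methods.

## A Regret Bound Proofs

### A.1 Proof of Theorem 3.1

For a binary label with mean $\bar y$, the expected log loss of the prediction $u$ is $L(u)=-\bar y\log u-(1-\bar y)\log(1-u)$.

**Lemma A.1.** *Let $p\in[0,1]$, $\hat\phi=\beta-\lambda p$ and $\phi^*\in\{\alpha,\beta\}$. Define the scaled excess loss*
$$D=\frac{\beta(1-\beta)}\lambda\big(L(\hat\phi)-L(\phi^*)\big).$$

*(i) If $\phi^*=\beta$, then $D\ge p(\bar y-\beta)$.*

*(ii) If $\phi^*=\alpha$ and $\bar y\le\alpha$, then $D\ge\lambda(1-p)^2/8$.*

**Proof.** The function $L$ is convex, with $L'(u)=(u-\bar y)/(u(1-u))$. Part (i) is the tangent inequality at $\beta$. For (ii),
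$$L(\hat\phi)-L(\alpha)\ge\int_\alpha^{\hat\phi}\frac{u-\alpha}\beta\,du=\frac{\lambda^2(1-p)^2}{2\beta},$$
and $1-\beta\ge1/4$. ∎

Write $\Delta_t=S_{t,a_t}(v_t)-\alpha$ and $\mu_t=\mu\{b:f^*(x_t,b)<v_t(b)\}$.

**Lemma A.2.** *Suppose that $\lambda=\sqrt{\alpha r}+r\le1/4$, where $r=R/(\kappa T)$. For any rule selecting $a_t$ in step 3,*
$$\mathrm{Exc}\le4\lambda T,\qquad\mathbb E\sum_t\mu_t\le128\kappa T.$$

**Proof.** Condition on everything up to and including the choice of $a_t$. The decision to submit an example is independent of its label.

*Real example.* It is submitted with probability $\kappa/(2p)$, where $p=p_t(a_t,v_t)$, and its label has mean $\alpha+\Delta_t$. If $f^*(x_t,a_t)>v_t$, then $\Delta_t>0$ by (1), and Lemma A.1(i) gives $D\ge p(\Delta_t-\lambda)$. Otherwise $\Delta_t\le0$, and (ii) gives $D\ge0$. In both cases its expected contribution to the scaled excess loss is at least
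$$\tfrac\kappa2\big((\Delta_t)_+-\lambda\big).\tag{3}$$
This also holds for a discarded example at $u_n$, where $\Delta_t\le0$.

*Synthetic example.* Its label has mean $\alpha$, and $p<\kappa\le1/2$. If $f^*(x_t,b)>v_t^-(b)$, then (i) gives $D\ge-\kappa\lambda$. A discarded example at $u_0$ satisfies the same bound. Otherwise (ii) gives $D\ge\lambda/32$. Since $f^*(x_t,b)$ lies on the grid, this second case is exactly $f^*(x_t,b)<v_t(b)$. The expected contribution is therefore at least
$$\tfrac12\big(\tfrac\lambda{32}\mu_t-\kappa\lambda\big).\tag{4}$$

By the oracle guarantee, the total scaled excess loss is at most $\beta R/\lambda$. Summing (3) and (4) over rounds gives
$$\kappa\,\mathrm{Exc}+\frac\lambda{32}\,\mathbb E\sum_t\mu_t\le\frac{2\beta R}\lambda+2\kappa\lambda T.$$
Finally, $\lambda^2=\lambda\sqrt{\alpha r}+\lambda r\ge\beta r$, so the right side is at most $4\kappa\lambda T$. Both terms on the left are nonnegative. ∎

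If $v_t>m_t$, an optimal action $b$ has $f^*(x_t,b)<v_t\le v_t(b)$, so $\mu_t\ge1/K$. Hence $\mathrm{Miss}\le128K\kappa T=\delta T$. Substituting $r=128KR/(\delta T)$ into $4\lambda T$ gives the bound on $\mathrm{Exc}$. If $\lambda>1/4$, quoting $0$ gives $\mathrm{Miss}=0$ and $\mathrm{Exc}\le T<4\lambda T$. ∎

### A.2 Proof of Theorem 3.3

Lemma A.2 bounds $\mathrm{Exc}$ as before. Let $G_t=\{a:v_t(a)\le m_t\}$.

If $\mu(G_t)\ge h/2$, the sampled actions all avoid $G_t$ with probability at most $\delta/2$, and only then does a miss occur. If $\mu(G_t)<h/2$, the set $\{a:f^*(x_t,a)\le m_t\}\setminus G_t$ has measure at least $h/2$, so $\mu_t\ge h/2$. Therefore
$$\mathrm{Miss}\le\frac{\delta T}2+\frac2h\cdot128\kappa T=\delta T.\qquad∎$$

### A.3 Proof of Theorem 3.4

**The algorithm.** Let $\gamma=\min\{1/4,\sqrt{\log N/(15\alpha KT)}\}$. Maintain a distribution $w$ on $\mathcal F$, initially uniform. Fix a round and write $f_a=f(x_t,a)$. Quote the least $v$ for which some action $\hat a$ has $w\{f:f_{\hat a}\le v\}\ge1/2$. Define
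$$L_a=\{f:f_a\le v\},\qquad H_a=\{f:f_a\ge v\},$$
$$B_a=\{f:f_a<v\text{ and }a\text{ is the first minimizer of }f(x_t,\cdot)\}.$$
The sets $B_a$ are disjoint and $B_a\subseteq L_a$. Minimality of $v$ gives $w(B_a)<1/2<w(H_a)$. Call $a$ *heavy* if $w(B_a)\ge2\gamma$, and *light* otherwise.

Draw one of the following trials. There are two for each heavy action $a$, and trial $0$ receives the remaining probability.

| Trial $j$ | Probability $\pi_j$ | Action | Statistic $Y_j$ | Stake $\theta_j(f)$ |
|---|---|---|---|---|
| $0$ | remainder | $\hat a$ | $\mathbf 1\{l>v\}-\alpha$ | $\gamma\big(1-\mathbf 1_{L_{\hat a}}(f)/w(L_{\hat a})\big)$ |
| $(a,1)$ | $w(B_a)/3$ | $a$ | $\mathbf 1\{l>v\}-\alpha$ | $\gamma\big(1-\mathbf 1_{L_a}(f)/w(L_a)\big)$ |
| $(a,2)$ | $w(B_a)/3$ | $a$ | $\alpha-\mathbf 1\{l\ge v\}$ | $\gamma\big(\mathbf 1_{B_a}(f)/w(B_a)-\mathbf 1_{H_a}(f)/w(H_a)\big)$ |

After playing trial $j$, multiply $w(f)$ by $(1+\theta_j(f)Y_j)e^{c(f)}$ and normalize, where
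$$c(f)=\alpha\sum_i\pi_i\theta_i(f)^2+\alpha\gamma\,\mathbf 1\{f\in B_a\text{ for some light }a\}.$$

**The normalizer.** Every stake has $w$-mean zero and absolute value at most $1/2$. In the three rows, its second moment under $w$ is at most $2\gamma^2$, $\gamma^2/w(B_a)$ and $2\gamma^2/w(B_a)$ respectively. Hence
$$\sum_fw(f)c(f)\le\alpha\gamma^2(2+K)+2\alpha K\gamma^2\le5\alpha K\gamma^2.$$
Since $0\le c(f)\le1$, we have $e^{c(f)}\le1+2c(f)$. The normalizer is thus at most
$$1+3\sum_fw(f)c(f)\le1+15\alpha K\gamma^2.$$

**The weight of $f^*$.** By (1), $P_{t,a}(l\ge v)$ is at most $\alpha$ if $f^*_a<v$, and at least $\alpha$ if $f_a^*\ge v$. Together with (1) itself, this shows that $\theta_j(f^*)\,\mathbb EY_j\ge0$ in every trial. Also $\mathbb EY_j^2\le\alpha+|\mathbb EY_j|$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we get
$$\mathbb E\log\big(1+\theta_j(f^*)Y_j\big)\ge\tfrac12\theta_j(f^*)\,\mathbb EY_j-\alpha\theta_j(f^*)^2.$$
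Before normalization, the expected increase of $\log w(f^*)$ is therefore at least
$$\tfrac12\sum_j\pi_j\theta_j(f^*)\,\mathbb EY_j+\alpha\gamma\,\mathbf 1\{f^*\in B_a\text{ for some light }a\}.\tag{5}$$

If $S_{t,a}(v)>\alpha$, then $f^*\notin L_a$, so its stake in the first two rows is $\gamma$. These rows carry at least half the probability of playing each action. They thus contribute to (5) at least $\gamma/4$ times the round's expected excess breach probability.

If the round's soft miss $s$ is positive, then $f^*\in B_{a_t^*}$. When $a_t^*$ is heavy, trial $(a_t^*,2)$ contributes $\gamma s/6$. When it is light, the last term of (5) contributes $\alpha\gamma\ge\gamma s$.

Since $\log w(f^*)$ starts at $-\log N$ and never exceeds $0$,
$$\frac\gamma6(\mathrm{Exc}+\mathrm{Soft})\le\log N+15\alpha K\gamma^2T.$$
Substituting $\gamma$ proves the theorem. ∎

## B Lower Bound Proofs

We write $\mathrm{kl}$ for Bernoulli relative entropy. For $\beta=\alpha+\lambda\le3/4$,
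$$\mathrm{kl}(\alpha,\beta)\le\frac{\lambda^2}{\beta(1-\beta)}\le\frac{4\lambda^2}\beta.\tag{6}$$

### B.1 Proof of Theorem 4.1

**The class.** Let $k=K-1$, $\mathcal A=\{0,\dots,k\}$ and $\mathcal X=\mathcal A^N$. For $i\in[N]$, put $f_i(x,0)=1/2$, and $f_i(x,a)=\mathbf 1\{x_i\ne a\}$ for $a\ge1$.

Under $f_i$, action $0$ always has loss $1/2$. Action $a\ge1$ has loss $\mathrm{Bernoulli}(\alpha)$ if $x_i=a$, and $\mathrm{Bernoulli}(\beta)$ otherwise. This is realizable.

We will choose $\omega,\lambda\in(0,1/4]$ so that, with $\kappa=\omega/k$,
$$N\ge\frac{16}{\kappa^2},\qquad\frac{\lambda^2}{\alpha+\lambda}\le\frac{\log N}{64\kappa T}.\tag{7}$$

**The adversary.** Draw the true index $I$ uniformly. Let $w_t$ be its posterior given the past actions and losses. Call round $t$ *active* if the indices of weight at most $\kappa$ have total weight at least $1/2$.

In an active round, greedily form disjoint sets $B_1,\dots,B_k$ of such indices, each of weight between $\kappa$ and $2\kappa$. This is possible because $2\kappa k\le1/2$. Present the context with $x_i=a$ for $i\in B_a$, and $x_i=0$ for all other $i$. In an inactive round, present $x=0$. Contexts are functions of the history, so they reveal nothing further about $I$.

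**Each round is active with probability at least $1/2$.** Only an action $a\ge1$ in an active round carries information. Comparing its loss with $\mathrm{Bernoulli}(\beta)$, and using (6) and (7), bounds the conditional mutual information by
$$w_t(B_a)\,\mathrm{kl}(\alpha,\beta)\le\frac{8\kappa\lambda^2}\beta\le\frac{\log N}{8T}.$$
By the chain rule, $\mathbb E\,\mathrm{KL}(w_t\|w_1)\le\frac18\log N$.

In an inactive round, some set of at most $1/\kappa$ indices has weight above $1/2$. Data processing and $\kappa N\ge4\sqrt N$ then give
$$\mathrm{KL}(w_t\|w_1)\ge\tfrac12\log(\kappa N)-\log2\ge\tfrac14\log N.$$
The claim follows from Markov's inequality.

**Active rounds are costly.** Condition on the history and on $(a_t,v_t)$. With probability at least $\omega$ we have $m_t=0$, and always $m_t\le1/2$. Any action $a\ge1$ has loss $\mathrm{Bernoulli}(\beta)$ with probability $1-w_t(B_a)\ge1/2$.

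So, for $\eta<1/2$, action $0$ has expected regret at least $(1-\alpha)\omega\ge\omega/2$, and every other action at least $\lambda/2$. Likewise, a positive quote misses with probability at least $\omega$, while the quote $0$ has expected excess at least $\lambda/2$ for every action. On average over $I$,
$$\mathrm{Reg}_\eta\ge\frac T4\min\{\omega,\lambda\},\qquad\frac{\mathrm{Miss}}\omega+\frac{2\,\mathrm{Exc}}\lambda\ge\frac T2.\tag{8}$$

**Part (i).** Take $\omega=4\delta$, $r=k\log N/(256\delta T)$ and $\lambda=\min\{1/4,\max(\sqrt{\alpha r},r)\}$. Then (7) holds, because $N\ge(k/\delta)^2$ and
$$\frac{\lambda^2}{\alpha+\lambda}\le\min\Big\{\frac{\lambda^2}\alpha,\lambda\Big\}\le r.$$
By (8), $\mathrm{Miss}\le\delta T$ implies $\mathrm{Exc}\ge\lambda T/8$. Since $k\ge K/2$, this is the claim.

**Part (ii).** Put $s=k\log N/T$ and take
$$\omega=\lambda=\tfrac18\min\big\{1,\max\big((\alpha s)^{1/3},s^{1/2}\big)\big\}.$$
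Then $\lambda^3/(\alpha+\lambda)\le s/64$, which is the second condition in (7). The first holds because
$$\frac{16k^2}{\omega^2}\le2^{10}\max\{k^2,kT\}\le N.$$
Now (8) gives $\mathrm{Reg}_\eta\ge\lambda T/4$. ∎

### B.2 Admissible distributions

Call a distribution *admissible for $u$* if it has the form $\alpha Q^++(1-\alpha)Q^-$, with $Q^+$ a distribution on $[u,1]$ and $Q^-$ a distribution on $[0,u]$.

**Lemma B.1.** *A regret bound valid for all realizable adversaries remains valid when each $P_{t,a}$ is only admissible for $f^*(x_t,a)$, with $m_t$ still defined by $f^*$.*

**Proof.** Let $\delta_u$ denote the point mass at $u$. For small $\xi>0$, the distribution $\alpha Q^++\xi\delta_u+(1-\alpha-\xi)Q^-$ has VaR exactly $u$. It is within total variation $\xi$ of the original. By coupling, making this replacement in every round changes the regret by at most $\xi(T^2+T)$. Let $\xi\to0$. ∎

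In the remaining lower bounds, a default action always incurs a loss equal to its risk.

### B.3 Proof of Theorem 4.3

Let the target be a DNF formula with $k\ge1$ terms on $\{\pm1\}^n$, and put $d=n+1$. The number of literals of term $j$ violated by $x$ equals $\langle u_j,(x,1)\rangle$ for some $u_j$ with $\|u_j\|\le d$. Set
$$z=(x,1)/d,\qquad\theta_j=u_j/d,\qquad\epsilon=1/(2d^2).$$
Then $g_{\theta_j}(z)=1/2$ if $x$ satisfies term $j$, and $g_{\theta_j}(z)\ge1/2+\epsilon$ otherwise.

Run the bandit learner with $\eta=\epsilon/4$ on $T$ independent labelled examples. Each menu contains $z$ and a default of risk $1/2+\epsilon/2$. Give $z$ the loss distribution
$$\begin{cases}\alpha\delta_1+(1-\alpha)\delta_0&\text{if the example is positive},\\ \alpha\delta_1+(1-\alpha)\delta_{1/2+\epsilon}&\text{if it is negative}.\end{cases}$$
This simulation uses only the labels. A negative example violates every term, so the distributions are admissible for all of $g_{\theta_1},\dots,g_{\theta_k}$ at once. By Lemma B.1, the regret bound holds for each of them.

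Interpret playing $z$ as predicting "positive". A false positive incurs regret $1-\alpha$ for every $g_{\theta_j}$. A false negative incurs regret $1-\alpha$ for any $g_{\theta_j}$ whose term is satisfied. The expected number of mistakes is therefore at most $2k\,\mathrm{poly}(d)\,T^{1-c}$.

Freeze the learner's state and random bits before a uniformly chosen round. This gives an efficiently computable classifier with expected error at most $2k\,\mathrm{poly}(d)\,T^{-c}$. A polynomial choice of $T$ and Markov's inequality give the PAC guarantee. ∎

## C Proof of Theorem 4.2

An *expert* is a rule that, given the menus so far, outputs a closed interval of length at most $2\epsilon$ for each current item. It *tracks* $g$ if all its intervals contain the corresponding values of $g$. A set of experts is an *$\epsilon$-cover* if, for every $g\in\mathcal G$ and every sequence of $T$ menus, one of them tracks $g$.

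We also require that the intervals of this tracking expert through round $t$ be determined by $g$ and the first $t$ menus. A fixed uniform $\epsilon$-net of $\mathcal G$ gives such a cover, and so does the following construction.

**Lemma C.1.** *If $D=\mathrm{fat}_\epsilon(\mathcal G)<\infty$, there is an $\epsilon$-cover of size at most $(1+KT(1+1/\epsilon))^D$.*

**Proof.** Process the $KT$ items in order. An expert keeps a set $V$, initially $\mathcal G$. At item $z$, split $V$ into the sets $V_j=\{g\in V:g(z)\in[j\epsilon,(j+1)\epsilon)\}$.

Two nonempty sets $V_j$ and $V_{j'}$ with $j'\ge j+2$ cannot both have the same dimension as $V$. Otherwise, joining their trees under the root $(z,(j+1)\epsilon)$ would give a deeper tree for $V$. So one interval of length $2\epsilon$ covers all bins of full dimension. Call it the usual interval.

An expert is specified by at most $D$ pairs (position, bin). At a listed position, it outputs the closure of the listed bin $j$ and replaces $V$ by $V_j$. Elsewhere it outputs the usual interval.

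To track $g$, list each position at which $g(z)$ falls outside the usual interval, together with the bin of $g(z)$. Each such step keeps $g$ in $V$ and lowers the dimension of $V$. There are therefore at most $D$ of them. ∎

**Lemma C.2.** *Given an $\epsilon$-cover of size at most $N$, where $N\ge2$, some learner has $\mathrm{Reg}_{5\epsilon}=O(T\psi(K\log N/T))$.*

**Proof.** Consider an example with threshold $v$. An expert with interval $I$ predicts $\alpha$ if $\max I\le v$, predicts $\beta$ if $\min I>v$, and otherwise sleeps.

The oracle starts with uniform weights. It predicts the weighted average of the awake experts, or $\alpha$ if none is awake. It then multiplies each awake weight by the ratio of that expert's likelihood to its own. The total weight is preserved. Hence its log-loss regret to any expert, on the examples where that expert is awake, is at most $\log N$.

The expert tracking $g^*$ predicts $\phi_{g^*}$ whenever it is awake. It is awake whenever the item's risk differs from $v$ by more than $2\epsilon$, and whether it is awake is determined before the label is drawn.

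Run Algorithm 1 with this oracle, the parameters of Corollary 3.2 for $R=\log N$, and the grid consisting of $1$ and the multiples of $\epsilon$ in $[0,1]$. Repeat the proof of Lemma A.2, counting only examples on which the tracking expert is awake. The others contribute zero. This gives
$$\mathbb E\sum_t\Delta_t\,\mathbf 1\{f^*(x_t,a_t)>v_t+2\epsilon\}\le4\lambda T,$$
$$\mathbb E\sum_t\mu\{b:f^*(x_t,b)<v_t^-(b)-2\epsilon\}\le128\kappa T,$$
where $f^*(x_t,a)$ is the risk of item $a$.

If $v_t>m_t+3\epsilon$, an optimal action belongs to the set in the second inequality. So there are at most $\delta T$ such rounds in expectation. In any other round, positive regret at tolerance $5\epsilon$ requires $f^*(x_t,a_t)>v_t+2\epsilon$, and that regret is at most $\Delta_t$. Thus $\mathrm{Reg}_{5\epsilon}\le\delta T+4\lambda T$. ∎

**Lemma C.3.** *Given an $\epsilon$-cover of size $N$, put $\Gamma=\sqrt{T\log(2NT)}$. Some learner has*
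$$\mathrm{Reg}_{6\epsilon}\le(\mathrm{lad}_\epsilon(\mathcal G)+1)(2\Gamma+1)+1.$$

**Proof.** Write $z_s$ for the item played in round $s$ and $v_s$ for its threshold, defined below. Let $Y_s=\mathbf 1\{l_s>v_s\}-\alpha$, with conditional mean $\Delta_s$. Say that an expert is *low* at $s$ if its interval for $z_s$ lies in $(-\infty,v_s]$, and *high* if it lies in $(v_s,\infty)$. Let $J_{ij}(t)$ be the set of rounds $s<t$ at which expert $i$ is low and expert $j$ is high. Expert $i$ is *refuted* at $t$ if $\sum_{s\in J_{ij}(t)}Y_s>\Gamma$ for some $j$.

Let $C_t$ consist of the functions tracked before round $t$ by some unrefuted expert. Choose $g_t\in C_t$ and an item $z_t$ of the menu that minimize $g_t(z_t)$ to within $\epsilon$. Play $z_t$ and set $v_t=g_t(z_t)+3\epsilon$. If $C_t$ is empty, act arbitrarily.

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/T$,
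$$\Big|\sum_{s\in J_{ij}(t)}(Y_s-\Delta_s)\Big|\le\Gamma\qquad\text{for all }i,j\text{ and }t\le T.$$
The complementary event contributes at most $1$ to the regret, so assume that this event holds.

Let $*$ be the expert tracking $g^*$. When it is low, $\Delta_s\le0$ by (1), so it is never refuted. Hence $g^*\in C_t$ and $v_t\le m_t+4\epsilon$. Let $J$ be the set of rounds at which $*$ is high. Outside $J$ we have $g^*(z_t)\le v_t+2\epsilon\le m_t+6\epsilon$, so there is no regret. On $J$ we have $\Delta_t>0$, and the regret is at most $\Delta_t$.

For $t\in J$, define
$$A_t=\{s\in J:s<t,\ g_t(z_s)<g_s(z_s)+\epsilon\}.$$
An unrefuted expert $i$ tracking $g_t$ is low at every $s\in A_t$. Therefore
$$\sum_{s\in A_t}\Delta_s\le\sum_{s\in J_{i*}(t)}\Delta_s\le2\Gamma.$$

Repeatedly select the latest remaining $t\in J$ and delete $\{t\}\cup A_t$. Each step removes at most $2\Gamma+1$ from $\sum_{s\in J}\Delta_s$. Any two selected rounds $s<t$ satisfy $g_t(z_s)\ge g_s(z_s)+\epsilon$. They therefore form a ladder, and there are at most $\mathrm{lad}_\epsilon+1$ steps. ∎

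**Lemma C.4.** *Suppose that $1\le n\le\min\{T,\mathrm{lad}_\epsilon(\mathcal G)\}$ and $\eta<\epsilon/2$. Put $L=\lfloor T/n\rfloor$. Then the minimax value of $\mathrm{Reg}_\eta$ is at least*
$$\min\big\{L/8,\ n\sqrt{\alpha L/128}\big\}.$$

**Proof.** Take a ladder of length $n$. Put $s_i=g_i(z_i)$, $\lambda=\sqrt{\alpha/(32L)}$, $\beta=\alpha+\lambda$ and
$$Q_i=(\alpha\delta_1+\lambda\delta_{s_i+\epsilon})/\beta.$$
Use $n$ blocks of $L$ rounds. In block $i$, the menu contains $z_i$ and $K-1$ defaults of risk $s_i+\epsilon/2$.

Under $g_j$, in each block $i<j$, give $z_i$ the loss distribution $\beta Q_i+(1-\beta)\delta_0$. This is admissible, since it consists of mass $\alpha$ at $1$ and mass $1-\alpha$ on $[0,g_j(z_i)]$. In block $j$, use $\alpha Q_j+(1-\alpha)\delta_0$, which is admissible for $s_j$. In later blocks use any realizable distributions.

Let $T_i$ count the plays of $z_i$ in block $i$. Under $g_{n+1}$, each such play has regret $\lambda$. So if $\mathbb E_{n+1}T_i>L/2$ for all $i$, the regret is at least $\lambda nL/2=n\sqrt{\alpha L/128}$.

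Otherwise, fix $i$ with $\mathbb E_{n+1}T_i\le L/2$. By (6), the relative entropy of the history through block $i$ under $g_i$, with respect to that under $g_{n+1}$, is at most $L\,\mathrm{kl}(\alpha,\beta)\le1/8$. Pinsker's inequality gives $\mathbb E_iT_i\le3L/4$. Under $g_i$, each default played in block $i$ has regret $1-\alpha\ge1/2$, so the regret is at least $L/8$. Lemma B.1 completes the proof. ∎

**Completing the proof.** In case (a), Lemmas C.1 and C.3 give $O(\sqrt{T\log T})$ for every $\eta>0$. Two distinct functions form a ladder of length one at some scale, so Lemma C.4 gives $\Omega(\sqrt T)$ for small $\eta$.

In case (b), Lemmas C.1 and C.2 give $O(T^{2/3}\log^{1/3}T)$ for every $\eta>0$. Lemma C.4 with $n=\lceil T^{1/3}\rceil$ gives $\Omega(T^{2/3})$ for small $\eta$.

In case (c), let $\eta<\epsilon/2$. Take a tree of depth $T$ at scale $\epsilon$, draw a uniformly random path, and let $g^*$ realize it. At node $(z,s)$, offer $z$ and $K-1$ defaults of risk $s+\epsilon/2$. Give $z$ the admissible distribution $\alpha\delta_1+(1-\alpha)\delta_0$ at a left turn, and $\alpha\delta_1+(1-\alpha)\delta_{s+\epsilon}$ at a right turn.

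A default has regret $1-\alpha$ at a left turn, and $z$ has regret $1-\alpha$ at a right turn. The turn is independent of everything the learner has seen. Hence $\mathrm{Reg}_\eta\ge T/4$ on average over paths, and Lemma B.1 transfers this bound to realizable adversaries. ∎
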